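\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Diffusion at Absolute Zero on Log-Concave Mixtures: Frozen Mode Weights and a Correction by Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion at absolute zero (DAZ) runs annealed Langevin sampling along the Moreau envelopes of a potential. We study it on mixtures of log-concave densities, assuming exact access to the proximal map and the envelope of the full potential. For finite mixtures, long inner loops and small steps, we identify the output law up to an explicit error term. It is a reweighted mixture whose weights are products along a tree. In this regime DAZ samples two congruent components in polynomial time, but it can give three identical, equally weighted Gaussians weights close to $1/4$, $1/4$, $1/2$. We then let the Moreau parameter move in both directions. The cost of the resulting sampler is polynomial in the dimension, the inverse accuracy, the conditioning of the components, the logarithm of their spread, and a $\chi^2$ bound between a weight-preserving path and the Moreau path. For $k$ congruent components this bound is at most $k$. For Gaussian smoothings of measures with homogeneous volume growth it depends only on the growth constants, and not on the ambient dimension or the number of modes.
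\end{abstract}

\section{Introduction}
Consider the task of drawing a sample from a density
\begin{equation}
\pi(x)\propto e^{-U(x)},\qquad x\in\R^d,
\end{equation}
with well separated modes. Diffusion models solve it without any isoperimetric assumption, provided the scores of the Gaussian convolutions of $\pi$ are known \cite{song,chen}. To avoid learning these scores, Habring, Falk and Pock \cite{daz} replace the convolutions by the densities $\pi^t\propto e^{-M_U^t}$, where
\begin{equation}\label{eq:moreau}
M_U^t(x)=\inf_y\Big\{U(y)+\frac{|x-y|^2}{2t}\Big\}
\end{equation}
is the Moreau envelope. Their method, \emph{diffusion at absolute zero} (DAZ), runs the Langevin algorithm of \cite{myula} on $\pi^t$ while $t$ decreases, and it quickly covers both modes of a symmetric Gaussian mixture in experiments.

Continuity of the path and ergodicity at fixed $t$ are proved in \cite{daz,dazj}, and convergence of the annealed procedure as a whole in \cite{hz}. To our knowledge, these results leave open the question that motivates the method: does DAZ give the modes their correct weights in less time than it takes to cross the barriers between them? We address it for mixtures of log-concave densities.

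\emph{The output of DAZ.} Theorem~\ref{thm:freeze} treats finite mixtures, long inner loops and small steps. As $t$ decreases, groups of components stop exchanging mass. Up to an explicit error, each group keeps the share that its envelope had at that moment. In this regime we obtain the following.
\begin{itemize}
\item Two congruent components are sampled in polynomial time, with polylogarithmic dependence on their distance (Corollary~\ref{cor:two}).
\item For two disjoint convex bodies, the error after $N$ steps of a fine geometric schedule is of order $(\log N)^{-j/2}$ for some $1\le j\le d$, unless all their normalized intrinsic volumes agree (Corollary~\ref{cor:bodies}).
\item If the modes are separated on widely different scales, DAZ weighs each group by the height of its tallest peak instead of its mass (Corollary~\ref{cor:max}).
\end{itemize}
Tuning does not remove the problem. There are two one-dimensional targets of diameter $O(R)$ such that every monotone schedule, with step sizes at most $t$, needs $e^{cR^2}$ steps on one of them (Proposition~\ref{prop:lower}).

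\emph{A correction.} Theorem~\ref{thm:back} concerns DAZ with Metropolis moves that can also increase $t$, and it allows continuous mixtures. Its cost is polynomial in $d$, the inverse accuracy, the conditioning of the components, the logarithm of their spread, and a $\chi^2$ bound $B$ defined in \eqref{eq:B}. For $k$ congruent components one can take $B=k$. If $\pi$ is a Gaussian smoothing of a measure with homogeneous volume growth, then $B$ depends only on the growth constants (Corollary~\ref{cor:hom}). On this class the zero-temperature path therefore gives a guarantee of the kind known for diffusion models. In general, polynomial dependence on $B$ is unavoidable.

All complexity bounds count exact evaluations of \eqref{eq:moreau} and of a global minimizer. For non-convex $U$ this is a strong oracle, as is the exact score in the theory of diffusion models. We smooth the whole potential, which is the case $F\equiv0$ of \cite{daz}, and we do not optimize exponents.

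\subsection{Annealing Paths and Mode Weights}
It is well known that an annealing path may move mass between distant modes faster than a local sampler can follow \cite{mate}. The action of the path measures this effect \cite{gtc}. The picture of a hierarchy of wells that freeze one after another comes from metastability and simulated annealing \cite{fw,hajek}. Theorem~\ref{thm:freeze} makes this picture quantitative for the Moreau path and computes the weights. The functional that appears in it extends the Wills functional of convex geometry \cite{hadwiger,vitale}.

Our correction is simulated tempering \cite{mp} with the Moreau parameter in place of the temperature. Decomposition arguments for tempering are developed in \cite{wsh,glr}, and we take from \cite{glr} the idea of estimating the level weights successively. That paper treats finitely many translates of one smooth, strongly log-concave density and needs only local oracles. Related guarantees for annealed importance sampling are given in \cite{ais,son}. With the stronger oracle we can allow non-smooth and rotated components, disconnected supports and infinitely many components. The principle that backtracking repairs weights which are wrong by a polynomial factor is due to Sinclair and Jerrum \cite{sj}.

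\section{Diffusion at Absolute Zero on Mixtures}
For $f\ge0$ put
\[
\Mc_tf(x)=\sup_y f(y)\,e^{-|x-y|^2/(2t)}.
\]
The algorithms do not depend on additive constants in $U$, so we take $U=-\log\pi$. We write
\[
\rho^t=\Mc_t\pi=e^{-M_U^t},\qquad Z(t)=\int\rho^t,\qquad \pi^t=\rho^t/Z(t).
\]
Let $p_t(x)$ be the lexicographically smallest minimizer in \eqref{eq:moreau}. Then $t\nabla M_U^t(x)=x-p_t(x)$ almost everywhere. One \emph{oracle call} returns $p_t(x)$ and $M_U^t(x)$. Algorithm~\ref{alg:daz} is the method of \cite{daz} with levels $t_0<\dots<t_L$ and step sizes $ht_n$, where $0<h\le1$.

\begin{algorithm}
\caption{DAZ \cite{daz}}\label{alg:daz}
\begin{algorithmic}[1]
\State $X\sim\Nc(0,t_LI)$
\For{$n=L-1,\dots,0$}
\State repeat $K$ times: $X\gets X+h\,(p_{t_n}(X)-X)+\sqrt{2ht_n}\,\xi$, with a new $\xi\sim\Nc(0,I)$
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\begin{ass}\label{ass}
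The target is $\pi=\int\pi_\theta\,\mu(d\theta)$ for a probability measure $\mu$. Each $\pi_\theta$ is an upper semicontinuous log-concave probability density. Its mean satisfies $|b_\theta|\le R$, where $R\ge3$, and its covariance lies between $\kappa^{-1}I$ and $I$.
\end{ass}

The algorithms do not know this decomposition. We call $W_\theta(t)=\int\Mc_t\pi_\theta$ the \emph{Wills profile} of a component, and put $\pi^t_\theta=\Mc_t\pi_\theta/W_\theta(t)$. Components that are congruent, meaning equal up to an isometry, have the same profile. The operator $\Mc_t$ is monotone and sublinear:
\begin{equation}\label{eq:sub}
\rho^t\le\int\Mc_t\pi_\theta\,\mu(d\theta).
\end{equation}
Below, $\|\cdot\|_{\TV}$ is the supremum over events and $\nu(g)=\int g\,d\nu$. The constants $c,C>0$ are universal unless stated otherwise.

\subsection{Estimates Along the Moreau Path}
The next three lemmas hold under Assumption~\ref{ass}. They therefore also apply to single components and to normalized sub-mixtures.

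\begin{lemma}\label{lem:path}
Let $0<t\le s$.
\begin{enumerate}
\item[(a)] $Z(t)\le Z(s)\le(s/t)^{d/2}Z(t)$.
\item[(b)] $\int e^{|x-p_t(x)|^2/(4t)}\pi^t(dx)\le2^{d/2}$.
\item[(c)] If $s\le(1+\frac1{2d})t$ and $1/s'=2/s-1/t$, then
\[
\pi^t\le2\pi^s,\qquad(\rho^s)^2\le\rho^t\rho^{s'},\qquad Z(s')\le eZ(t),\qquad\int\frac{(\pi^s)^2}{\pi^t}\le e.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $\rho^t\le\rho^s$. Let $p=p_s(x)$. We have $\rho^t(y)\ge\pi(p)e^{-|y-p|^2/(2t)}$ for all $y$. Hence the convolution of $\rho^t$ with $\Nc(0,(s-t)I)$, evaluated at $x$, is at least $(t/s)^{d/2}\rho^s(x)$. Integration gives (a).

Part (b) follows from (a) and $\rho^{2t}(x)\ge\rho^t(x)e^{|x-p_t(x)|^2/(4t)}$.

In (c), the second inequality follows by testing $\rho^t(x)$ and $\rho^{s'}(x)$ with the point $p$. The others then follow from (a) and $s'/t\le1+2/(2d-1)$.
\end{proof}

\begin{lemma}\label{lem:ends}
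Let $0<\delta<1/2$ and $R'=R+Cd\log(2d\kappa R)$.
\begin{enumerate}
\item[(a)] For $u\ge0$ we have $\pi_\theta^t\big(|x-b_\theta|>6d+u+\sqrt{2tu}\big)\le2^de^{-u/2}$. If $t_0\le\min\{t,1\}$ and $\Lambda=Cd^2/t_0$, then
\[
\operatorname{Var}_{\pi_\theta^t}(g)\le\Lambda t\,\pi_\theta^t(|\nabla g|^2),\qquad
\pi_\theta^t\big(|g-\pi_\theta^t(g)|\big)\le\sqrt{\Lambda t}\;\pi_\theta^t(|\nabla g|).
\]
\item[(b)] If $t\le c\delta^3/(\kappa d^3)$, then $1\le Z(t)\le1+\delta$ and $\|\pi^t-\pi\|_{\TV}\le\delta$.
\item[(c)] If $t\ge C(dR'/\delta)^2$, then
\[
1\le\frac{Z(t)}{\|\pi\|_\infty(2\pi t)^{d/2}}\le1+\delta,\qquad\|\pi^t-\Nc(0,tI)\|_{\TV}\le\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use three standard facts about a component $f=\pi_\theta$ with mean $b$ \cite[Sec.~5]{lv}:
\begin{itemize}
\item its centered one-dimensional marginals have tails at most $e^{1-u}$;
\item $f\ge e^{-Cd}\|f\|_\infty$ within distance $r_0=1/(9\sqrt\kappa)$ of $b$;
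\item $\|f\|_\infty\le(Cd\kappa)^d$.
\end{itemize}
In (a) and (b) we take $b=0$, and $p$ denotes a proximal point of $x$ for $-\log f$.

(a) Log-concavity gives $f(\frac{x+y}2)\ge\sqrt{f(x)/\|f\|_\infty}\,f(y)$. Integrate over the half-space $\langle y,x/|x|\rangle\ge-2$, which has mass at least $3/4$. This gives $e^{2-|x|/2}\ge\frac34 2^{-d}\sqrt{f(x)/\|f\|_\infty}$, so
\begin{equation}\label{eq:decay}
f(x)\le\|f\|_\infty e^{6d-|x|}.
\end{equation}
The function $V=-\log(\Mc_tf/\|f\|_\infty)$ is convex with minimum $0$. Dilation about a minimizer shows $\int e^{-V/2}\le2^d\int e^{-V}$. By \eqref{eq:decay},
\[
|x|\le|p|+|x-p|\le6d+V(x)+\sqrt{2tV(x)}.
\]
This proves the tail bound, and hence $\pi_\theta^t(|x|^2)\le Cd^2(1+t)$. A log-concave law with second moment $\sigma^2$ has Cheeger constant at least $c/\sigma$ \cite{kls,bobkov}. Both inequalities follow.

(b) By \eqref{eq:sub} it suffices to bound $W_\theta(t)$. Let $\eta=c'\delta/d$ with $c'$ small. If $|x-p|\le\eta r_0$, then $x/(1+\eta)$ is a convex combination of $p$ and $(x-p)/\eta$, and so
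\[
\Mc_tf(x)\le f(p)\le e^{C\eta d}f\big(x/(1+\eta)\big).
\]
By Lemma~\ref{lem:path}(b), the remaining $x$ have $\pi_\theta^t$-mass at most $2^{d/2}e^{-\eta^2r_0^2/(4t)}\le\delta/4$. Thus $(1-\delta/4)W_\theta(t)\le e^{C\eta d}(1+\eta)^d$, which gives $W_\theta(t)\le1+\delta$. The total variation bound follows from $\pi\le\rho^t$.

(c) Chebyshev's inequality gives $H:=\|\pi\|_\infty\ge(CdR)^{-d}$. With \eqref{eq:decay} we get $\pi(y)\le He^{-(|y|-R')_+}$. In particular, a mode $y^*$ has $|y^*|\le R'$. Writing $r=(|x|-R')_+$, we obtain
\[
e^{-|x-y^*|^2/(2t)}\le\rho^t(x)/H\le e^{-\min\{r^2/(2t),\,r/2\}}.
\]
Where $r\le t$, use $r^2\ge(1-\eta)|x|^2-R'^2/\eta$ with $\eta$ as above. This region contributes at most $(1+\delta/4)(2\pi t)^{d/2}$ to the integral. The region $r>t$ contributes at most $e^{(R'-t)/4}(Cd)^d\le\delta/4$. This proves the first claim and shows that $\pi^t$ is within $\delta/2$ of $\Nc(y^*,tI)$. The latter is within $R'/\sqrt t\le\delta/2$ of $\Nc(0,tI)$.
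\end{proof}

We call the levels \emph{$\delta$-admissible} if $t_0$ is as in (b), $t_L$ is as in (c), and $t_{n+1}/t_n\le1+\frac1{2d}$. The \emph{standard} levels have the largest allowed $t_0$, the largest allowed ratios and the smallest $L$. For them $L\le Cd\log(2d\kappa R/\delta)$.

The inner loop of Algorithm~\ref{alg:daz} discretizes the diffusion
\[
dX_s=(p_t(X_s)-X_s)\,ds+\sqrt{2t}\,dW_s .
\]
Its drift has linear growth, because $|x-p_t(x)|\le|x-y^*|$. It is therefore well posed in law, and its semigroup $(P_s)$ is $\pi^t$-reversible with Dirichlet form $\Ec(u)=t\,\pi^t(|\nabla u|^2)$ \cite{fot}. The drift can be discontinuous between modes. The usual Girsanov argument \cite{dalalyan} still applies, because $p_t$ is monotone.

\begin{lemma}\label{lem:disc}
Let $\hat P$ be the kernel of $K$ inner steps at level $t$, and let $S=Kh$. Then
\[
\int\|\hat P(x,\cdot)-P_S(x,\cdot)\|_{\TV}\,\pi^t(dx)\le Cd\sqrt S\,h^{1/8}.
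\]
\end{lemma}
\begin{proof}
Rescale space so that $t=1$. Write $\nu=\pi^t$, $p=p_t$ and $\beta(x)=p(x)-x$. The function $\psi=|x|^2/2-M_U^t$ is a supremum of affine functions, and $p=\nabla\psi$ almost everywhere. So $\Delta\psi$ is a nonnegative measure. Integration by parts gives
\[
0\le\int\nu\,d(\Delta\psi)=d-\nu(|\beta|^2)\le d.
\]
Let $a\ge1$ and $|v|\le1/a$. If $|\beta(x)|\le a$, then testing the envelope with $p(x)$ shows $\nu(x)\le e^2\nu(x+rv)$ for $r\in[0,1]$. For smooth convex $\psi$ we have
\[
|\nabla\psi(x+v)-\nabla\psi(x)|\le|v|\int_0^1\Delta\psi(x+rv)\,dr.
\]
Mollifying $\psi$ and passing to the limit, we obtain
\begin{equation}\label{eq:bv}
\int_{\{|\beta|\le a\}}|p(x+v)-p(x)|\,\nu(dx)\le e^2d\,|v|.
\end{equation}

Let $X$ be the stationary diffusion, let $s\le1$, and put $Y=|\beta(X_s)-\beta(X_0)|$. By Girsanov's theorem and Pinsker's inequality, $(X_0,X_s)$ is within $\sqrt{sd}$ in total variation of $(X_0,X_0+v)$, where $v\sim\Nc(0,2sI)$ is independent of $X_0$. Take $a=s^{-1/4}$. The events $|\beta(X_0)|>a$ and $|v|>1/a$ have total probability at most $3d\sqrt s$. Hence \eqref{eq:bv} gives $\E\min\{Y,1\}\le Cd^{3/2}\sqrt s$.

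Lemma~\ref{lem:path}(b) gives $\E Y^4\le Cd^2$. Therefore
\[
\E Y^2\le\E\min\{Y,1\}+\sqrt{\E Y^4\;\mathbb P(Y>1)}\le Cd^2s^{1/4}.
\]
By Girsanov's theorem again, the relative entropy of the diffusion with respect to the interpolated scheme on $[0,S]$, both started from $\nu$, is at most $CSd^2h^{1/4}$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Freezing of the Mode Weights}
Let $\pi=\sum_{i=1}^kw_i\pi_i$ with all $w_i>0$. For nonempty $A\subset[k]=\{1,\dots,k\}$ put
\[
f_A=\sum_{i\in A}w_i\pi_i,\quad\pi_A=\frac{f_A}{\int f_A},\quad\rho_A^t=\Mc_tf_A,\quad Z_A(t)=\int\rho_A^t,\quad\pi_A^t=\frac{\rho_A^t}{Z_A(t)}.
\]
In particular $Z_i=w_iW_i$. Define the overlaps and the smallest relative weight by
\[
\omega_{ij}(t)=\frac1{Z(t)}\int\min\{\rho_i^t,\rho_j^t\},\qquad\gamma=\inf_{i,t}\frac{Z_i(t)}{\sum_jZ_j(t)}.
\]
The number $\gamma$ does not depend on the positions of the components. It is positive by Lemmas~\ref{lem:path} and~\ref{lem:ends}, and it equals $\min_iw_i$ when all profiles agree. If $\mathcal P$ is a partition of $A$, the \emph{share} of a block $E\in\mathcal P$ is
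\[
\sigma_t(E;\mathcal P)=\frac{Z_E(t)}{\sum_{E'\in\mathcal P}Z_{E'}(t)}.
\]
Since $\max_E\rho_E^t\le\rho_A^t\le\sum_E\rho_E^t$ and $\rho^t_E\le\sum_{i\in E}\rho_i^t$, we have
\begin{equation}\label{eq:split}
0\le\sum_{E\in\mathcal P}\rho_E^t-\rho_A^t\le\sum_{i,j\text{ in different blocks}}\min\{\rho_i^t,\rho_j^t\}.
\end{equation}

Fix $0<\varepsilon<1/2$. Let $S=Kh\ge4$ be the time spent on each level, and set
\[
\Pi=\frac{2dkL\log S}{\gamma\,\varepsilon\,t_0},\qquad Q=\Pi^{C_0},
\]
where $C_0$ is a sufficiently large universal constant.

\begin{ass}\label{ass:slow}
The levels are $\varepsilon/4$-admissible, $S\ge Q^2$, and $h\le(QS)^{-4}$.
\end{ass}

With the smallest allowed $K$, the total number of steps $N=LK$ lies between $S$ and $S^8$. For $n<L$ we define two partitions of $[k]$ as the connected components of two graphs:
\begin{itemize}
\item $\Cc_n$, where $i$ and $j$ are joined if $\omega_{ij}(t_n)\ge Q/S$;
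\item $\Fc_n$, where $i$ and $j$ are joined if $\omega_{ij}(t_l)>1/(QS)$ for some $l\le n$.
\end{itemize}
We will see that a block of $\Cc_n$ equilibrates on level $n$, while different blocks of $\Fc_n$ no longer exchange mass. Put $\Fc_L=\{[k]\}$. Then $\Cc_n$ refines $\Fc_n$, and $\Fc_n$ refines $\Fc_{n+1}$. So the blocks of the $\Fc_n$ form a tree.

Write $\mathcal P|A$ for the restriction of a partition to $A$. The \emph{frozen weights} are defined by $q_{[k]}=1$ and
\begin{equation}\label{eq:q}
q_{A'}=q_A\,\sigma_{t_{n+1}}(A';\Fc_n|A)\qquad\text{for }A'\in\Fc_n,\ A'\subset A\in\Fc_{n+1}.
\end{equation}
The error term is
\begin{equation}\label{eq:Delta}
\Delta=\sum_{n<L}\ \sum_{A\in\Fc_n}q_A\sum_{E\in\Cc_n|A}\big|\sigma_{t_{n+1}}(E;\Cc_n|A)-\sigma_{t_n}(E;\Cc_n|A)\big|.
\end{equation}
A block $A$ contributes to $\Delta$ only on levels where $A\notin\Cc_n$, that is, while it is breaking up.

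We write $\nu\approx\nu'$ if $\|\nu-\nu'\|_{\TV}\le\Pi^CQ^{-1/4}$, with $C$ independent of $C_0$.

\begin{lemma}\label{lem:level}
Under Assumptions~\ref{ass} and~\ref{ass:slow}, let $P$ be the kernel $P_S$ at level $t_n$.
\begin{enumerate}
\item[(a)] Let $\mathcal P$ be a partition of $A$ with $\omega_{ij}(t_n)\le1/Q$ for $i,j$ in different blocks. Then, for $t\in\{t_n,t_{n+1}\}$, we have $\pi_A^t\approx\sum_{E\in\mathcal P}\sigma_t(E;\mathcal P)\pi_E^t$.
\item[(b)] If $E\in\Cc_n$, then $\pi_E^{t_{n+1}}P\approx\pi_E^{t_n}P$.
\item[(c)] If $A\in\Fc_n$, then $\pi_A^{t_n}P\approx\pi_A^{t_n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Omitted time indices are $t_n$.

(a) Lemma~\ref{lem:path}(c) gives $\min\{\rho_i^{t_{n+1}},\rho_j^{t_{n+1}}\}^2\le\min\{\rho_i,\rho_j\}\,\rho^{s'}$. By the Cauchy--Schwarz inequality, $\omega_{ij}(t_{n+1})\le\sqrt{e\,\omega_{ij}(t_n)}$. Now integrate \eqref{eq:split} and use $Z_A(t)\ge\gamma Z(t)$.

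(b) Let $0\le g\le1$, $u=Pg$ and $u_i=\pi_i^{t_n}(u)$. The spectral theorem gives $\Ec(u)\le1/S$. Since $\rho_i\le\rho$, Lemma~\ref{lem:ends}(a) yields
\[
\int(u-u_i)^2\rho_i\le\Lambda Z/S.
\]
Hence $\omega_{ij}(u_i-u_j)^2\le4\Lambda/S$. Following a path of edges in $E$, we get $|u_i-u_j|\le2k\sqrt{\Lambda/Q}$ for all $i,j\in E$. Moreover, by Lemma~\ref{lem:path}(c),
\[
\pi_i^t(|u-u_i|)\le\sqrt{e\Lambda/(\gamma S)}\qquad\text{for }t\in\{t_n,t_{n+1}\}.
\]
Fix $j\in E$. Since $\pi_E^t\le\sum_{i\in E}\pi_i^t$, both $\pi_E^{t_n}(u)$ and $\pi_E^{t_{n+1}}(u)$ are within $\Pi^CQ^{-1/2}$ of $u_j$.

(c) We may assume $A\ne[k]$. Put
\[
m=\min\{\rho_A,\rho_{A^c}\},\qquad\omega=\frac1Z\int m\le\frac{k^2}{QS},\qquad\chi=\frac{\rho_A}{\rho_A+\rho_{A^c}}.
\]
Then $|\chi\rho-\rho_A|\le m$. Differentiating $\chi$ gives
\[
\rho\,|\nabla\chi|^2\le m\,|\nabla\log\rho_A-\nabla\log\rho_{A^c}|^2.
\]
Apply Jensen's inequality to the probability density $m/(\omega Z)$ and use Lemma~\ref{lem:path}(b). This gives
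\[
\frac{t_n}Z\int m\,|\nabla\log\rho_A|^2\le4\omega\log\frac{2^{d/2}}\omega,
\]
and the same holds for $A^c$. By the spectral theorem,
\[
\|P\chi-\chi\|_{L^2(\pi^{t_n})}^2\le S\,\Ec(\chi)\le Ck^2\,\frac{d+\log(QS)}Q.
\]
By reversibility, $P$ maps the measure $\chi\rho$ to $(P\chi)\rho$. The claim follows after dividing by $Z_A\ge\gamma Z$.
\end{proof}

\begin{theorem}\label{thm:freeze}
For a finite mixture under Assumptions~\ref{ass} and~\ref{ass:slow}, the output law $\hat\pi$ of Algorithm~\ref{alg:daz} satisfies
\[
\Big\|\hat\pi-\sum_{A\in\Fc_0}q_A\,\pi_A\Big\|_{\TV}\le\varepsilon+\Delta.
\]
\end{theorem}
\begin{proof}
Let $\nu_n=\sum_{A\in\Fc_n}q_A\pi_A^{t_n}$. Let $P$ and $\hat P$ be the exact and the discrete kernel of level $n$. We have $\nu_{n+1}\le\gamma^{-1}\pi^{t_{n+1}}$. So Lemmas~\ref{lem:path}(c) and~\ref{lem:disc} and the Cauchy--Schwarz inequality give $\nu_{n+1}\hat P\approx\nu_{n+1}P$.

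Apply Lemma~\ref{lem:level}(a) twice, first to pass from $\Fc_{n+1}$ to $\Fc_n$ and then from $\Fc_n$ to $\Cc_n$. This is allowed because $Q/S\le1/Q$. Together with part (b) it gives
\[
\nu_{n+1}P\approx\sum_{A\in\Fc_n}q_A\sum_{E\in\Cc_n|A}\sigma_{t_{n+1}}(E;\Cc_n|A)\,\pi_E^{t_n}P.
\]
Replacing $\sigma_{t_{n+1}}$ by $\sigma_{t_n}$ costs at most the $n$-th term of \eqref{eq:Delta}. By parts (a) and (c), the resulting measure is $\approx\nu_nP\approx\nu_n$.

Markov kernels contract total variation, so these errors add up over the levels. The initial Gaussian is within $\varepsilon/4$ of $\nu_L$, and each $\pi_A^{t_0}$ is within $\varepsilon/4$ of $\pi_A$. The total error is at most $\varepsilon/2+L\Pi^CQ^{-1/4}+\Delta$. This proves the claim for large $C_0$.
\end{proof}

\begin{remark}
No separation of the components is assumed. However, $\gamma$ can be exponentially small in $d$ when the profiles differ. Assumption~\ref{ass:slow} then requires exponentially long runs.
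\end{remark}

\subsection{Correction by Backtracking}
We return to general mixtures. The path
\[
\bar\pi^t=\int\pi_\theta^t\,\mu(d\theta)
\]
keeps every component at its true weight. We use it only in the analysis, and assume that
\begin{equation}\label{eq:B}
\int\frac{(\bar\pi^t)^2}{\pi^t}\le B\qquad\text{for all }t>0.
\end{equation}
This condition is one-sided. It allows $\pi^t$ to put most of its mass on regions that are irrelevant to $\pi$ or hard to reach.

Given weights $c_l,\dots,c_L>0$, a \emph{move} from a state $(n,x)$ is defined as follows.
\begin{itemize}
\item With probability $1/2$, make $K=2/h$ inner steps of Algorithm~\ref{alg:daz} on level $n$.
\item With probability $1/8$ each, propose $n'=n+1$ or $n'=n-1$. If $l\le n'\le L$, accept with probability $\min\{1,c_{n'}\rho^{t_{n'}}(x)/(c_n\rho^{t_n}(x))\}$.
\item Otherwise stay.
\end{itemize}

\begin{algorithm}
\caption{DAZ with backtracking}\label{alg:back}
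\begin{algorithmic}[1]
\State $c_L\gets1$
\For{$l=L-1,\dots,0$}
\State $c_l\gets c_{l+1}$
\State make $J$ independent runs of $T$ moves, each started at $(L,X)$ with $X\sim\Nc(0,t_LI)$
\State let $J_n$ be the number of runs ending on level $n$; if $J_lJ_L=0$, return $0$
\State $c_l\gets c_l\,J_L/J_l$
\EndFor
\State \Return the final position of the first run that ended on level $0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:back}
Suppose that Assumption~\ref{ass} and \eqref{eq:B} hold, and let $0<\varepsilon<1/2$. Given $d,\kappa,R,B,\varepsilon$, the parameters of Algorithm~\ref{alg:back} can be chosen so that its output law is within $\varepsilon$ of $\pi$ in total variation and it makes at most
\[
\big(2d\kappa B\,\varepsilon^{-1}\log R\big)^C
\]
oracle calls.
\end{theorem}
\begin{proof}
Use the standard $\delta$-admissible levels, with $\delta$ chosen at the end. We first analyze the idealized algorithm in which runs start from $\pi^{t_L}$ and the inner steps are replaced by the kernel $P_2$. Put
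\[
m_n=c_nZ(t_n)/Z(t_L),\qquad\bar m=16B(L+1).
\]
We show by induction that, with high probability, every updated weight satisfies
\begin{equation}\label{eq:inv}
1/(2\bar m)\le m_n\le16B.
\end{equation}
This holds for $m_L=1$. Suppose it holds for $n>l$. By Lemma~\ref{lem:path}(a), the trial weight $c_l=c_{l+1}$ gives $m_l\in[m_{l+1}/2,m_{l+1}]$. So all $m_n$ lie in $[1/(4\bar m),16B]$ during round $l$.

\emph{Step 1: the law of a run.} The kernel of a move is reversible for the measure that equals $m_n\pi^{t_n}$ on level $n$. It is also positive semidefinite, being the average of $P_2$ and a lazy Metropolis kernel. Its Dirichlet form is
\[
\mathcal D(g)=\frac12\sum_nm_n\,\pi^{t_n}\big(g_n(g_n-P_2g_n)\big)
+\frac18\sum_{n<L}\int(g_n-g_{n+1})^2\min\{m_n\pi^{t_n},m_{n+1}\pi^{t_{n+1}}\}.
\]
The initial density is the indicator of level $L$, which has norm $1$. Let $g=(g_n)_n$ be the density after $T$ moves, so that $0\le g\le1$. The total mass of the reversible measure is at most $\bar m$. Hence the spectral theorem gives
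\[
\mathcal D(g)\le1/T,\qquad a:=\pi^{t_L}(g_L)\ge1/\bar m.
\]

\emph{Step 2: $g$ is nearly constant along each component.} Put
\[
v_n(\theta)=\pi_\theta^{t_n}(g_n),\qquad e_n(\theta)=\pi_\theta^{t_n}\big(|g_n-v_n(\theta)|\big),\qquad u=P_1g_n.
\]
By the spectral theorem, both $\pi^{t_n}(|g_n-u|^2)$ and $\Ec(u)$ are at most $\pi^{t_n}(g_n(g_n-P_2g_n))\le8\bar m/T$. Lemma~\ref{lem:ends}(a) and $\pi_\theta^{t_n}\le2\pi_\theta^{t_{n+1}}$ give
\begin{align*}
e_n(\theta)&\le2\pi_\theta^{t_n}(|g_n-u|)+\sqrt{\Lambda t_n}\;\pi_\theta^{t_n}(|\nabla u|),\\
|v_n(\theta)-v_{n+1}(\theta)|&\le\pi_\theta^{t_n}(|g_n-g_{n+1}|)+2e_{n+1}(\theta).
\end{align*}
Since $\pi^{t_n}\le2\pi^{t_{n+1}}$, the second sum in $\mathcal D$ shows that $\pi^{t_n}(|g_n-g_{n+1}|^2)\le64\bar m/T$. On the top level, $|v_L(\theta)-a|\le2\delta$ by Lemma~\ref{lem:ends}(c).

Now integrate over $\theta$, using the consequence $\bar\pi^t(|f|)\le\sqrt{B\,\pi^t(f^2)}$ of \eqref{eq:B}, and sum over the levels. We obtain
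\begin{equation}\label{eq:flat}
\bar\pi^{t_l}(|g_l-a|)\le\eta:=CL\sqrt{B\Lambda\bar m/T}+2\delta.
\end{equation}
We require $\eta\le\varepsilon/(16\bar m)$.

\emph{Step 3: the update.} By \eqref{eq:flat}, the set $\{g_l\ge a/2\}$ has $\bar\pi^{t_l}$-mass at least $1/2$. By \eqref{eq:B}, it has $\pi^{t_l}$-mass at least $1/(4B)$. A run therefore ends on level $l$ with probability in $[m_la/(8B),m_l]$. It ends on level $L$ with probability $a$.

Both probabilities are at least $1/(32B\bar m^2)$. Take $J=\lceil CB\bar m^2\log(2L/\varepsilon)\rceil$. By Chernoff's inequality, $J_l/J_L$ estimates their ratio within a factor $2$, except with probability $\varepsilon/(4L)$. That ratio lies in $[m_l/(8B),m_l\bar m]$. Hence the updated $m_l$ satisfies \eqref{eq:inv}, which completes the induction.

\emph{Step 4: the output.} In the last round, a run conditioned to end on level $0$ has law $g_0\pi^{t_0}/\pi^{t_0}(g_0)$. Both $\pi^{t_0}$ and $\bar\pi^{t_0}$ are within $\delta$ of $\pi$. So the distance of this law from $\pi$ is at most
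\[
\frac{\pi^{t_0}(|g_0-a|)}a+\delta\le(\eta+2\delta)\bar m+\delta\le\frac\varepsilon4 .
\]
The idealized algorithm thus has error at most $\varepsilon/2$.

\emph{Step 5: implementation.} Throughout an idealized run, the law on level $n$ is at most $m_n\pi^{t_n}$. By Lemmas~\ref{lem:ends}(c) and~\ref{lem:disc}, passing to the actual algorithm adds an error of at most
\[
LJ\big(\delta+CT\bar m\,d\,h^{1/8}\big).
\]
The numbers $L$, $\bar m$ and $J$ depend on $1/\delta$ only polylogarithmically. Hence $\delta=(2d\kappa B\varepsilon^{-1}\log R)^{-C}$ gives $LJ\delta\le\varepsilon/8$ and $2\delta\le\varepsilon/(32\bar m)$. Next choose $T$ to meet the requirement on $\eta$. Finally choose $h$ so that the remaining error is at most $\varepsilon/8$. All of $L$, $J$, $T$ and $1/h$ are then polynomially bounded as claimed.
\end{proof}

\begin{corollary}\label{cor:finite}
For a mixture of $k$ components under Assumption~\ref{ass}, condition \eqref{eq:B} holds with $B=k\sup_{i,j,t}W_i(t)/W_j(t)$. In particular, $B=k$ works for congruent components with arbitrary weights, positions and orientations.
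\end{corollary}
\begin{proof}
We have $\bar\pi^t=\sum_i\rho_i^t/W_i(t)\le k\rho^t/\min_iW_i(t)$, and $Z(t)\le\max_iW_i(t)$ by \eqref{eq:sub}. Thus $\bar\pi^t\le B\pi^t$.
\end{proof}

\subsection{Relation to Diffusion Models}
Let $\varphi_s$ be the density of $\Nc(0,sI)$, and let $\pi=\mu*\varphi_1$ with $\mu$ supported in the ball $\mathbb B(0,R)$. Since $\Mc_t\varphi_1=(1+t)^{d/2}\varphi_{1+t}$, the path $\bar\pi^t=\pi*\varphi_t$ is that of a variance exploding diffusion model. So \eqref{eq:B} bounds the $\chi^2$ divergence between temperatures one and zero in the family of paths introduced in \cite{daz}. For homogeneous $\mu$, this divergence is bounded independently of the dimension.

\begin{corollary}\label{cor:hom}
Let $\pi=\mu*\varphi_1$, where $\mu$ has support $\Sigma\subset\mathbb B(0,R)$. Suppose that for some $\alpha,d_0\ge1$,
\begin{equation}\label{eq:hom}
\mu(\mathbb B(a,r))\le\alpha\,(r/r')^{d_0}\,\mu(\mathbb B(a',r'))\qquad\text{for all }a,a'\in\Sigma,\ r\ge r'>0.
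\end{equation}
Then \eqref{eq:B} holds with $B=C'\alpha^3$, where $C'$ depends only on $d_0$. For fixed $\alpha$ and $d_0$, Algorithm~\ref{alg:back} thus needs $O((d\varepsilon^{-1}\log R)^C)$ oracle calls, with a universal exponent $C$.
\end{corollary}
\begin{proof}
Let $s=1+t$ and $v(r)=\inf_{a\in\Sigma}\mu(\mathbb B(a,r))$. A ball that meets $\Sigma$ lies in a ball of twice the radius centered in $\Sigma$. Summing \eqref{eq:hom} over dyadic shells therefore gives
\begin{equation}\label{eq:shell}
\int e^{-|a-z|^2/(16r^2)}\mu(da)\le C'\alpha\,v(r)\qquad\text{for all }z\in\R^d,\ r>0.
\end{equation}

We first prove
\begin{equation}\label{eq:Zup}
Z(t)\le C'\alpha^2s^{d/2}\,v(1)/v(\sqrt s).
\end{equation}
For $t\le1$ this follows from \eqref{eq:sub} and \eqref{eq:hom}. For $t\ge1$ use the identity
\[
\frac{|y-a|^2}2+\frac{|x-y|^2}{2t}=\frac{|x-a|^2}{2s}+\frac t{2s}\Big|a-\frac{sy-x}t\Big|^2.
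\]
Together with \eqref{eq:shell} it gives
\[
\rho^t(x)\le C'\alpha\,v(1)\,(2\pi)^{-d/2}e^{-\dist(x,\Sigma)^2/(2s)}.
\]
By a packing argument, $\Sigma$ is covered by at most $1/v(\sqrt s)$ sets $\Sigma_j=\Sigma\cap\mathbb B(z_j,2\sqrt s)$ with $z_j\in\Sigma$. Likewise, for $u\le1$, each $\Sigma_j$ is covered by $\alpha(3/u)^{d_0}$ balls of radius $2u\sqrt s$. Let $\xi\sim\Nc(0,I)$. Dudley's entropy bound and Gaussian concentration \cite{blm} give
\[
(2\pi s)^{-d/2}\int e^{-\dist(x,\Sigma_j)^2/(2s)}dx\le\E\exp\sup_{a\in\Sigma_j}\frac{\langle\xi,a-z_j\rangle}{\sqrt s}\le e^{2+C\sqrt{d_0+\log\alpha}}\le C'\alpha.
\]
Summing over $j$ proves \eqref{eq:Zup}.

Next we bound $\rho^t$ from below. For $a\in\Sigma$, let $b$ be the barycenter of $\mu$ restricted to $\mathbb B(a,1)$. Jensen's inequality gives $\pi\ge e^{-1/2}v(1)\varphi_1(\cdot-b)$, and therefore $\rho^t\ge e^{-1/2}v(1)s^{d/2}\varphi_s(\cdot-b)$.

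Take a second point $a'\in\Sigma$ with barycenter $b'$, and put $D=|a-a'|$. For real numbers $\lambda_i$ with sum $1$,
\[
\int\prod_i\varphi_s(x-z_i)^{\lambda_i}\,dx=\exp\Big(-\frac1{2s}\sum_{i<j}\lambda_i\lambda_j|z_i-z_j|^2\Big).
\]
For the points $(a,a',b,b')$ and the exponents $(1,1,-\frac12,-\frac12)$, the last sum is at least
\[
D^2+\tfrac14(D-2)_+^2-1-(D+1)^2\ge D^2/8-C.
\]
Use the geometric mean of the two lower bounds for $\rho^t$, and then \eqref{eq:shell}. This gives
\[
\int\frac{(\bar\pi^t)^2}{\rho^t}\le\frac C{v(1)s^{d/2}}\iint e^{-|a-a'|^2/(16s)}\mu(da)\mu(da')\le\frac{C'\alpha\,v(\sqrt s)}{v(1)s^{d/2}}.
\]
Multiplying by \eqref{eq:Zup} completes the proof.
\end{proof}

\begin{remark}
Condition \eqref{eq:hom} holds for Ahlfors regular measures and does not require connectedness. It also holds, with universal constants, for the uniform measure on the $2^j$ points $\sum_{i=1}^j\zeta_i10^iu_i$, where $\zeta\in\{0,1\}^j$ and the $u_i$ are unit vectors. In this example the number of oracle calls is polylogarithmic in the number of modes.
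\end{remark}

\section{Examples}
We now evaluate the frozen weights in several situations and then prove two lower bounds. Assumption~\ref{ass} holds throughout.

\subsection{Targets That DAZ Samples Correctly}
Case (a) below includes the bimodal target of \cite{daz}, and allows any dimension and unequal weights.

\begin{corollary}\label{cor:two}
In each of the following cases, Algorithm~\ref{alg:daz} with suitable parameters reaches total variation error $2\varepsilon$ in a number of steps polynomial in $d$, $k$, $\kappa$, $1/\varepsilon$, $1/\min_iw_i$ and $\log R$.
\begin{enumerate}
\item[(a)] There are two components, and $W_1=W_2$.
\item[(b)] The components are $\Nc(a_i,I)$, and the pairs at distance at most $\lambda\min_{i\ne j}|a_i-a_j|$ form a connected graph. Here $\lambda\ge1$ is fixed, and the polynomial depends on $\lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $\gamma=\min_iw_i$. Apply Theorem~\ref{thm:freeze} with the standard levels. In case (a), all nontrivial shares equal $w_1$ or $w_2$. Hence $\Delta=0$ and $\sum_Aq_A\pi_A=\pi$.

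In case (b), put $u_{ij}=|a_i-a_j|^2/(8(1+t))$. Gaussian tail bounds give $c\gamma e^{-2u_{ij}}\le\omega_{ij}(t)\le ke^{-u_{ij}}$. Choose $S\ge Q^{10\lambda^2}$, which is possible with $S$ of polynomial size.

Suppose $\Cc_n\ne\{[k]\}$. Then some edge of the given graph has overlap below $Q/S$. It follows that all $u_{ij}\ge4\log Q$ at $t_n$, so all overlaps are at most $1/Q$ at $t_n$ and $t_{n+1}$. By \eqref{eq:split}, at these two times,
\[
Z_E(t)=(1+t)^{d/2}\Big(\sum_{i\in E}w_i-O(k^2/Q)\Big)\qquad\text{for every }E.
\]
Thus every share in \eqref{eq:q} and \eqref{eq:Delta} is within $\Pi^C/Q$ of the corresponding ratio of true weights. The resulting error is at most $\varepsilon$.
\end{proof}

\subsection{Two Convex Bodies}
Let $\pi_i$ be uniform on a convex body $\Omega_i$ with intrinsic volumes $V_j(\Omega_i)$. Steiner's formula gives \cite{hadwiger}
\[
W_i(t)=\sum_{j=0}^d\frac{V_{d-j}(\Omega_i)}{V_d(\Omega_i)}\,(2\pi t)^{j/2}.
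\]
If two bodies have the same coefficients, Corollary~\ref{cor:two} applies. Otherwise the convergence is logarithmic.

\begin{corollary}\label{cor:bodies}
Fix weights $w_1,w_2$ and two convex bodies at distance $D>0$. Let $j$ be the first index with
\[
\beta:=\frac{V_{d-j}(\Omega_1)}{V_d(\Omega_1)}-\frac{V_{d-j}(\Omega_2)}{V_d(\Omega_2)}\ne0.
\]
Run Algorithm~\ref{alg:daz} under Assumption~\ref{ass:slow} with $\varepsilon=(\log S)^{-d}$. Use the standard levels, but with ratio $1+1/\log S$. Then, as $S\to\infty$,
\[
\|\hat\pi-\pi\|_{\TV}=(1+o(1))\,w_1w_2\,|\beta|\,(2\pi t_*)^{j/2},\qquad t_*=\frac{D^2}{8\log S}.
\]
\end{corollary}
\begin{proof}
Here constants may depend on the target. We have $\log Q=O(\log\log S)$ and $t_0=o(t_*)$. The function $\max_i\dist(x,\Omega_i)$ is $1$-Lipschitz, grows linearly, and has minimum $D/2$. Hence
\[
c\,t^de^{-D^2/(8t)}\le\omega_{12}(t)\le Ce^{-D^2/(8t)}\quad(t\le1),\qquad\omega_{12}(t)\ge c\quad(t\ge1).
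\]
So the split in \eqref{eq:q} and all nonzero terms of \eqref{eq:Delta} occur at times $(1+o(1))t_*$. The share of the first body is
\[
\frac{w_1W_1(t)}{w_1W_1(t)+w_2W_2(t)}=w_1+w_1w_2\beta\,(2\pi t)^{j/2}\big(1+O(\sqrt t)\big).
\]
This is a rational function of $\sqrt t$, so it is monotone near zero. Therefore $\Delta=o(t_*^{j/2})$. Since also $\varepsilon=o(t_*^{j/2})$ and the supports are disjoint, Theorem~\ref{thm:freeze} gives the claim.
\end{proof}

For $j=1$, DAZ favors the body with the larger ratio of surface area to volume.

\subsection{Modes on Several Scales}
Fix the dimension, the weights and $k$ centered components. Translate the components by vectors $a_i=a_i(b)$ with $a_1=0$, and take $R=\max_i|a_i|$. Fix a binary tree with leaves $1,\dots,k$, and identify each node with its set of leaves. Give the inner nodes heights $\ell(A)>0$ that increase strictly towards the root. We assume that
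\[
|a_i-a_j|=b^{\ell(A)+o(1)}\qquad\text{as }b\to\infty,
\]
where $A$ is the smallest node containing $i$ and $j$. Put $H_A=\max_{i\in A}w_i\|\pi_i\|_\infty$.

\begin{corollary}\label{cor:max}
In this setting, fix $\varepsilon$ and use the standard levels. Suppose that $S\ge(\log b)^{5C_0}$, $\log S=b^{o(1)}$ and $h\le(QS)^{-4}$. Then
\[
\limsup_{b\to\infty}\Big\|\hat\pi-\sum_iq_i^*\pi_i\Big\|_{\TV}\le\varepsilon,\qquad
q_i^*=\prod_{A\ni i}\frac{H_{A'}}{H_{A'}+H_{A''}}.
\]
The product runs over the inner nodes $A$ containing $i$, whose children are $A'\ni i$ and $A''$.
\end{corollary}
\begin{proof}
Constants may depend on the fixed data. Assumption~\ref{ass:slow} holds for large $b$, and $L=O(\log b)$.

Let $D=|a_i-a_j|$. The bounds in the proof of Lemma~\ref{lem:ends}(c), applied to each component, give $\omega_{ij}(t)\ge c\ge Q/S$ for $t\ge D^2$. Lemma~\ref{lem:ends}(a) gives
\[
\omega_{ij}(t)\le Ce^{-c\min\{D,\,D^2/t\}},
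\]
which is at most $1/(QS)$ for $t\le c'D^2/\log S$.

So the splits follow the given tree and end in singletons. A node $A$ splits, or contributes to $\Delta$, only at times $t=b^{2\ell(A)+o(1)}$, and only through its two children. At such times Lemma~\ref{lem:ends}(c), applied to a translate of a child $A'$, gives
\[
Z_{A'}(t)=\big(1+O(b^{-c})\big)\,\|f_{A'}\|_\infty(2\pi t)^{d/2}.
\]
Thus $\Delta=O(b^{-c}\log b)$. Finally $\|f_{A'}\|_\infty\to H_{A'}$ by \eqref{eq:decay}, and Theorem~\ref{thm:freeze} applies.
\end{proof}

For example, take $k$ equally weighted unit Gaussians centered at $0,b,b^2,\dots,b^{k-1}$ on the line. The limiting weights are
\[
2^{1-k},\ 2^{1-k},\ 2^{2-k},\ \dots,\ 1/2.
\]
For $k=3$ they are $1/4$, $1/4$, $1/2$. So the geometric condition in Corollary~\ref{cor:two}(b) cannot simply be dropped for these schedules.

\subsection{Lower Bounds}
Part (a) below covers large steps and $K=1$, as used in the experiments of \cite{daz}. All components are translates of the uniform density on $[-1,1]$.

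\begin{proposition}\label{prop:lower}\
\begin{enumerate}
\item[(a)] For large $R$ there are two mixtures of five such components, supported in $[-R-4,R+4]$, with the following property. Fix any initial law, any $s_1\ge\dots\ge s_N$ and any $0<\tau_n\le s_n$. If $N\le e^{cR^2}$, then the iteration
\[
X\gets X+\frac{\tau_n}{s_n}\big(p_{s_n}(X)-X\big)+\sqrt{2\tau_n}\,\xi_n,\qquad n=1,\dots,N,
\]
has total variation error at least $1/20$ on one of the two mixtures.
\item[(b)] For each $n$ there is a family of mixtures of $3n$ such components, with $R\le Cn^2$ and $B\le3n$, on which every algorithm with error at most $1/10$ needs at least $n/10-1$ oracle calls in the worst case.
\end{enumerate}
\end{proposition}
\begin{proof}
We use \emph{tall} components and \emph{short} components of half their weight. Short components are placed disjointly in an open \emph{gap} between two tall ones. If $x$ lies outside a gap, the content of that gap does not affect the oracle at $x$. Indeed, the nearer endpoint of the gap is closer to $x$ and has larger density.

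(a) Center four tall components at $\pm R\pm3$. Center one short component at $R$ for the first target and at $-R$ for the second. The masses of $(0,\infty)$ are then $5/9$ and $4/9$.

For $y$ in a gap with endpoints $y_\pm$, we have $\min_\pm|x-y_\pm|^2\le|x-y|^2+4$. Since $2/3<\log2$, the short component is invisible for $t\ge3$. Run both iterations with the same start and the same noise. They agree until the first step that starts inside a gap and has $s_n<3$. Suppose this gap is the one at $R$.

From then on, the proximal point is within $4$ of $R$ as long as $|X-R|\le R/2$. Up to and including the first exit from this interval, $|X-R|\le4+|Y|$, where $Y$ starts at $0$ and follows
\[
Y\gets(1-\tau_n/s_n)\,Y+\sqrt{2\tau_n}\,\xi_n.
\]
Given the past, $Y$ is centered Gaussian, and by induction its variance is at most $6$. So the two outputs have the same sign except with probability $2Ne^{-(R/2-4)^2/12}$. This is below $1/90$ for small $c$ and large $R$. One of the two errors is therefore at least $\frac12(\frac19-\frac1{90})=\frac1{20}$.

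(b) Take $n$ disjoint pairs of tall components, each with a gap of length $3n+1$. Place $n$ short components in one gap chosen uniformly at random. This gap has mass $1/5$, and $B\le3n$ by Corollary~\ref{cor:finite}. Until a query falls in the chosen gap, the answers do not depend on the choice. After $N$ calls, the output therefore lies in that gap with probability at most $(N+1)/n$. This probability must be at least $1/10$.
\end{proof}

On the targets of part (a), Algorithm~\ref{alg:back} reaches any fixed accuracy with $O((\log R)^C)$ oracle calls.

\section{Conclusion and Future Work}
The Moreau envelope connects the modes of a mixture, but it does not preserve their masses. Under long inner loops and small steps, DAZ retains the distorted masses according to \eqref{eq:q}, up to the error \eqref{eq:Delta}. Backtracking removes this distortion at a cost polynomial in the bound $B$ of \eqref{eq:B}, with no isoperimetric assumption on the target. We have not treated a nonzero data term $F$ or proximal points computed by local optimization, and we have not identified the output law for large steps. These are the natural next questions for applications in imaging.

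\end{document}
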